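# Modular Invariants of Permutation Puzzles with Distinguishable Pieces: A Square-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding transfers unsolvability from one planning instance to another, but the embedded instance must still be refuted, typically by an invariance argument. We determine how complex such arguments have to be for permutation puzzles, in which $n$ distinguishable pieces are rearranged by moves that are always applicable. We prove that the reachable arrangements are exactly the solutions of a system of polynomial congruences in the fluents, with prime moduli and degree at most $n^{1/2+o(1)}$. Equivalently, every subgroup of $S_n$ is defined by congruences of that degree. If no piece can visit more than $b$ cells, degree $b^{1+o(1)}$ suffices, whatever the value of $n$. Both exponents are optimal for polynomials over fields; we prove no lower bound for composite moduli. If every move displaces at most $s$ pieces, degree $(s\log n)^{O(1)}$ suffices. This is polylogarithmic in the size of the direct STRIPS encoding, whereas an unsolvable embedded instance may need $n/2$ fluents. The upper bounds rely on consequences of the classification of finite simple groups.

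## 1 Introduction

Take a solved $2\times2\times2$ Rubik's cube and twist one corner in place. The result cannot be solved, because the sum of the corner orientations modulo 3 is unchanged by every move. In a planning model whose fluents say which facet occupies which cell, this sum is a polynomial of degree one over $\mathbb F_3$. The parity of a permutation, which explains many other impossible positions, is a polynomial of degree two over $\mathbb F_2$.

Lequen, Cooper and Maris [11] use an unsolvable cube to illustrate *embeddings* between STRIPS instances. They refute a $4\times4\times4$ cube by embedding a $2\times2\times2$ cube in it, and they propose minimal unsolvable embedded instances as explanations of unsolvability. For the small cube itself they appeal to an invariance argument. Embeddings cannot replace this last step: we give a simple puzzle on $n$ cells in which every unsolvable embedded instance has at least $n/2$ fluents.

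This raises the question studied here. Does every unsolvable permutation puzzle have an invariance argument of low degree? Degree $n$ trivially suffices, since one monomial can then describe a whole arrangement. Examining what happens to a few pieces at a time does not improve on this, because the alternating group can send any $n-2$ pieces to any cells.

We prove that invariants modulo primes always do much better. Suppose that no piece can visit more than $b$ cells. Then the reachable arrangements are described exactly by congruences of degree at most
$$\min(b,\sqrt n)^{1+o(1)}$$
(Theorem 1). Nothing is assumed about the group generated by the moves. For polynomials over fields, the bound is optimal up to the $o(1)$ term (Proposition 3).

A stronger bound holds when the moves are small. If each move displaces at most $s$ cells of each orbit, then degree $(s\log n)^{O(1)}$ suffices (Theorem 2). The direct STRIPS encoding of a move on $s$ cells has at least $s!$ operators. Hence every unsolvable instance in this encoding is refuted by one congruence whose degree is polylogarithmic in the size of the instance (Corollary 1).

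Solvability of these puzzles can be decided in polynomial time [6]. Our results concern the form of the explanation, and not the cost of reaching the verdict.

Section 2 fixes notation and lists the published results that we use. Section 3 states the upper bounds and reduces them to a proposition about maximal subgroups. Sections 4 and 5 prove the two cases of that proposition. Section 6 gives the lower bounds and the comparison with embeddings, and Section 7 discusses related work. A lemma on alternating groups is proved in the appendix.

## 2 Preliminaries

Groups are finite and act on the left, and logarithms are in base 2. For $P\le\operatorname{Sym}(\Omega)$ and $U\subseteq\Omega$, we write $P_U$ for the setwise stabilizer and $P_{(U)}$ for the pointwise stabilizer. The bracket $[\,\cdot\,]$ is the 0/1 value of a condition.

### 2.1 Permutation puzzles in STRIPS

A *permutation puzzle* consists of a set $\Omega$ of $n$ cells, a set $S\subseteq\operatorname{Sym}(\Omega)$ of moves, and an initial arrangement $\sigma\in\operatorname{Sym}(\Omega)$. Each piece is named after its goal cell, and the arrangement $x$ puts piece $i$ in cell $x(i)$. The move $g$ turns $x$ into $gx$. The goal is the identity. Thus the reachable arrangements form the coset $G\sigma$, where $G=\langle S\rangle$.

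**Construction 1.** The STRIPS instance $\Pi$ of a puzzle has a fluent $\mathsf{at}(i,c)$ for all $i,c\in\Omega$, which stands for $x(i)=c$. Let $g$ be a move, $C$ the set of cells that it displaces, and $j:C\to\Omega$ an injection. For each such choice there is an operator that requires and deletes the fluents $\mathsf{at}(j(c),c)$ and adds the fluents $\mathsf{at}(j(c),g(c))$, for $c\in C$. The initial state describes $\sigma$ and the goal describes the identity.

We write $|\Pi|$ for the total number of fluents and operators.

### 2.2 Degrees of functions and modules

Fix a prime $p$ and a group $H\le\operatorname{Sym}(\Omega)$. A function from $H$ to an $\mathbb F_p$-vector space has *degree at most $r$* if it is a polynomial of degree at most $r$ in the variables $[g(i)=c]$. Equivalently, it is a sum of functions that each depend on the images of at most $r$ points. Left and right translations preserve degree.

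Let $I_r(H)$ be the annihilator of the permutation module $\mathbb F_p[\Omega^r]$ in the group algebra $\mathbb F_pH$. By linear duality, a function has degree at most $r$ exactly when its linear extension vanishes on $I_r(H)$.

A finite $\mathbb F_pH$-module $M$ has *degree at most $r$* if $I_r(H)M=0$. This means that every map $g\mapsto gv$, for $v\in M$, has degree at most $r$. We use three elementary properties.

* $M$ has degree at most $r$ if and only if it is a subquotient of a sum of copies of $\mathbb F_p[\Omega^r]$. Indeed, $\mathbb F_pH/I_r(H)$ embeds in such a sum.
* The degree of a tensor product is at most the sum of the degrees.
* If $M$ is spanned by vectors that are each fixed by some $H_{(U)}$ with $|U|\le r$, then $M$ has degree at most $r$.

### 2.3 Permutation groups

A *base* is a set of points whose pointwise stabilizer is trivial. We use the following published results.

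**Fact 1** (Liebeck [12]). A primitive group $H$ of degree $\nu$ has a base of size at most $9\log\nu$, unless $A_m^d\le H\le S_m\wr S_d$ in the product action on $d$-tuples of $t$-element subsets of an $m$-element set, with $1\le t\le m/2$.

In the second case $\nu\ge m^d$. We call the $d$ copies of the $m$-element set the *natural domains*. The group $H$ permutes them transitively.

**Fact 2** ([4, Theorem 5.2A]). Let $m\ge10$ and $1\le t\le m/2$. If $H\le A_m$ has index less than both $\binom mt$ and $\frac12\binom m{\lfloor m/2\rfloor}$, then $(A_m)_{(Z)}\le H\le (A_m)_Z$ for some set $Z$ of fewer than $t$ points.

**Fact 3** (Babai's Unaffected Stabilizer Theorem [1]). Let the orbits of $H\le\operatorname{Sym}(\Omega)$ have size at most $b$. Let $\varphi:H\to A_k$ be a surjective homomorphism with $k>\max(8,2+\log b)$. If $U$ is the set of points $\omega$ with $\varphi(H_\omega)=A_k$, then $\varphi(H_{(U)})=A_k$.

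**Fact 4** ([4, Section 7.3] and [13]). A 6-transitive group of degree $m$ contains $A_m$. In a primitive group of degree $m$ that does not contain $A_m$, every nonidentity element moves at least $c\sqrt m$ points, where $c>0$ is an absolute constant.

We also use three standard facts. The chief factors of two chief series of a group $H$ are pairwise $H$-isomorphic (Jordan–Hölder). A subdirect product of nonabelian simple groups is a direct product of diagonal subgroups with disjoint supports (Scott's lemma). An isomorphism between alternating groups of degree at least 7 is induced by a unique bijection of their natural domains.

## 3 Modular Invariants of Permutation Puzzles

In this section we state the upper bounds and reduce them to a single proposition.

**Definition 1.** A *modular invariant* of a puzzle is a polynomial in the fluents, over some prime field $\mathbb F_p$, that vanishes at every reachable arrangement. A family of modular invariants, possibly over several primes, is *complete* if at every unreachable arrangement some member is nonzero.

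These invariants can be checked by induction on plans. For fixed $p$ and $r$, the invariants of degree at most $r$ form a vector space, which every move maps to itself by renaming fluents. Its orthogonal complement is the smallest space that contains the vector of monomial values at $\sigma$ and is closed under the moves. It can therefore be computed by linear algebra in time $|S|\,n^{O(r)}$ for $p\le n$, as in [10, 14]. The issue is how large $r$ must be.

Throughout, $2\le b\le n$ and $\lambda=\max(6,\lceil\log b\rceil)$.

**Theorem 1.** *Every permutation puzzle on $n$ cells whose orbits have size at most $b$ has a complete family of modular invariants, over primes $p\le b$, of degree at most*
$$\min(b,\sqrt n)\cdot2^{O(\sqrt{\lambda\log\lambda})}.$$

**Theorem 2.** *If, in addition, every move displaces at most $s$ cells of each orbit, then there is a complete family of degree $(s\lambda)^{O(1)}$.*

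A move on $s$ cells contributes at least $s!$ operators to Construction 1. Hence $s$ and $\lambda$ are both $O(\log|\Pi|)$, which gives the following consequence.

**Corollary 1.** *If an instance $\Pi$ from Construction 1 is unsolvable, then some modular invariant of degree $(\log|\Pi|)^{O(1)}$ is nonzero at the goal.*

### 3.1 Dense subgroups

Translation preserves degree, so it suffices to describe $G$ instead of $G\sigma$.

Let $G^{[r]}$ be the set of common zeros in $\operatorname{Sym}(\Omega)$ of all polynomials of degree at most $r$, over primes $p\le b$, that vanish on $G$. A permutation belongs to $G^{[r]}$ exactly when, for each such $p$, its matrix on $\mathbb F_p[\Omega^r]$ lies in the algebra spanned by the matrices of $G$. Therefore $G^{[r]}$ is a group. Our aim is to prove that it equals $G$.

We say that $G$ is *$r$-dense* in a group $P$ if $G\le P\le G^{[r]}$.

**Lemma 1.** *Let $G$ be $r$-dense in $P$, and let $|U|\le r$. Then every element of $P$ agrees on $U$ with an element of $G$, so that $P=GP_{(U)}$. Moreover, $G_{(U)}$ is $(r-|U|)$-dense in $P_{(U)}$.*

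*Proof.* For $x\in P$, the function $g\mapsto[g|_U=x|_U]$ has degree at most $r$ and is nonzero at $x$. So it cannot vanish on $G$. If $f$ vanishes on $G_{(U)}$, then $f(g)[g|_U=\mathrm{id}]$ vanishes on $G$, which gives the second statement. ∎

### 3.2 Frames

Fix an integer $D\ge40\lambda^2$ and put $\kappa=D^2$. A primitive group is *wide* if it is of the second kind in Fact 1, with $m\ge D$. A group is *small* if all its composition factors have order less than $D!/2$. Subgroups, quotients and extensions of small groups are small.

A primitive group of degree at most $b$ that is not wide is small and has a base of size at most $\kappa$. In the first case of Fact 1, its order is at most $2^{9\lambda^2}<D!/2$. In the second case, $m,d<D$ and the logarithm of its order is at most $D\lambda+\lambda^2\le\kappa$.

**Definition 2.** A *frame* of $P\le\operatorname{Sym}(\Omega)$ is a choice, for each orbit, of a maximal chain of $P$-invariant partitions of that orbit. The *children* of a block $B$ are the blocks of the next finer partition that lie in $B$. The primitive group induced by $P_B$ on the children is the *component* at $B$.

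The frame has *parameters* $(w,\gamma,\theta)$ if the following conditions hold.

1. At each orbit of size greater than $w$, the component is wide and the children have size at most $w$.
2. Each point lies in at most $\gamma$ blocks with a wide component.
3. We have $\theta\ge\kappa$, and $\theta\ge2^dd!$ for every wide component with $d$ natural domains.

**Proposition 1.** *Let $P$ have orbits of size at most $b$ and a frame with parameters $(w,\gamma,\theta)$. If*
$$r\ge3w\theta^3(40\lambda^2)^\gamma,$$
*then no proper subgroup of $P$ is $r$-dense in $P$.*

The point of this bound is that a wide component costs a factor $O(\lambda^2)$, however large its natural domains are. We prove it in Sections 4 and 5. First we derive the two theorems.

*Proof of Theorem 1.* Let $P=G^{[r]}$. By Lemma 1, $P$ has the same orbits as $G$. Take
$$D=\max\bigl(40\lambda^2,\lceil2^{\sqrt{\lambda\log\lambda}}\rceil\bigr).$$
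A wide component with $d$ domains has degree at least $D^d$. So in any frame of any subgroup of $P$, we can bound both $d$ and $\gamma$ by $\lambda/\log D$. Hence
$$\theta^3(40\lambda^2)^\gamma=2^{O(\sqrt{\lambda\log\lambda})}.$$
Proposition 1 with $w=b$ gives the bound in terms of $b$.

For the other bound, put $w=\lceil\sqrt n\rceil$. We build a set $U$, initially empty. Suppose that $P_{(U)}$ has an orbit $O$ of size greater than $w$, with a system of maximal proper blocks, such that one of the following cases applies.

* The blocks have size greater than $w$. Add one point of each block to $U$.
* The blocks have size at most $w$, and the primitive group induced on them is not wide. Take a base of at most $\kappa$ blocks, and add one point of each to $U$.

In both cases every block becomes invariant. Repeat until neither case applies.

The orbits treated in steps of the second kind are disjoint, so there are at most $n/w$ such steps. The orbits and blocks involved in steps of the first kind form a laminar family with at most $n/w$ minimal members. Each of these orbits is split into at least two blocks, so these steps add at most $2n/w$ points. Thus $|U|\le(\kappa+2)\sqrt n$.

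Now $P_{(U)}$ has a frame with first parameter $w$. If $r\ge|U|+3w\theta^3(40\lambda^2)^\gamma$, then Lemma 1 and Proposition 1 give $G_{(U)}=P_{(U)}$, and hence $G=P$. The upper bounds on $|U|$, $\theta$ and $\gamma$ do not depend on $r$, so $r$ can be chosen in advance. ∎

*Proof of Theorem 2.* Take $D=40\lambda^2$ and $P=G^{[r]}$ with $r\ge2$. By Lemma 1, $P$ has the same orbits and invariant partitions as $G$.

In a nontrivial orbit, choose a system of $m$ maximal proper blocks. Some move permutes these blocks nontrivially, and it displaces every cell of each block that it moves. So the blocks have size at most $s$, and this move displaces at most $s$ blocks. By Fact 4, either $m=O(s^2)$ or $G$ induces at least $A_m$ on the blocks. In the latter case so does $P$, and this component is wide as soon as $m\ge D$.

Hence $P$ has a frame with $w=O(s^3+sD)$. Each component either has degree at most $w$, or is the component at an orbit and is wide with $d=1$. We may take $\gamma\le1+\log w/\log D$, so that $(40\lambda^2)^\gamma\le Dw$. Since $2^dd!\le(2d)^d\le D^d$, we may also take $\theta=\max(\kappa,w)$. Proposition 1 now applies with $r=(s\lambda)^{O(1)}$. ∎

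## 4 Maximal Subgroups of Nonabelian Type

A subgroup that contains an $r$-dense subgroup is itself $r$-dense. To prove Proposition 1, it is therefore enough to consider a maximal subgroup $G<P$. Let $C$ be the kernel of the action of $P$ on $P/G$, and let $N/C$ be a minimal normal subgroup of $P/C$. Then $P=GN$.

This section treats the case where $N/C$ is nonabelian. We first show that the action on a chief factor can be observed on few points.

**Lemma 2.** *Let $H\le\operatorname{Sym}(\Omega)$ have orbits of size at most $b$, and let $X$ be a chief factor of $H$.*

1. *If $X$ is abelian, then it has degree at most $\kappa$ as an $H$-module.*
2. *If $X$ is nonabelian and small, then each of its simple factors is centralized by some $H_{(U)}$ with $|U|\le\kappa$.*
3. *Otherwise, $X$ is a product of alternating groups of degree at least $D$. Each point of their natural domains is fixed by some $H_{(U)}$ with $|U|\le2$.*

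*Proof.* By the Jordan–Hölder theorem, it suffices to check one chief series.

Suppose first that $H$ is primitive. If it is not wide, take $U$ to be a base. If it is wide, take a chief series through $A_m^d$ and $H\cap S_m^d$. View each point of $\Omega$ as a subset of the disjoint union of the natural domains. For any natural point $\delta$, there are $\omega,\omega'\in\Omega$ with $\omega\setminus\omega'=\{\delta\}$. Fixing $\omega$ and $\omega'$ fixes $\delta$, which proves (3) for the socle. In the same way, fixing $2d\le\kappa$ points forces an element into $H\cap S_m^d$. This subgroup centralizes all chief factors above the socle, and these factors are small.

In general, choose a frame. Starting from the partition into orbits, refine one orbit by one step at a time. Let $K$ and $K'$ be the kernels of $H$ on two consecutive partitions, and let $B$ range over the blocks that are split in this step.

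Choose a chief series $(Z_j^B)_j$ of the component at one such block, and transport it to the others by conjugation. Let $K_j$ consist of the elements of $K$ that induce an element of $Z_j^B$ for every $B$. These are normal subgroups of $H$ between $K'$ and $K$. There is an $H$-equivariant embedding
$$K_j/K_{j-1}\hookrightarrow\prod_B Z_j^B/Z_{j-1}^B,$$
and each projection is trivial or surjective.

An element that fixes a point of a child of $B$ fixes both that child and $B$. So in the abelian case, the primitive case shows that each summand on the right is fixed by the stabilizer of at most $\kappa$ points. The sum and all its subquotients therefore have degree at most $\kappa$.

In the nonabelian case, Scott's lemma shows that each simple factor $T$ on the left projects isomorphically onto a simple factor $T'$ at some block $B$, and that $T'$ determines $T$. An element of $H_B$ that normalizes $T'$ thus normalizes $T$ and acts on both in the same way. Statements (2) and (3) follow from the primitive case. ∎

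**Lemma 3.** *If $N/C$ is nonabelian, then $G$ is not $3\kappa$-dense in $P$.*

*Proof.* Suppose that it is. Let $T=\widetilde T/C$ be a simple factor of $N/C$. Since $P=GN$, the group $G$ permutes the simple factors transitively, and so $\widetilde T\not\le G$.

Let $P_1$ be the normalizer of $\widetilde T$ in $P$, and put $G_1=G\cap P_1$ and $H=G_1\widetilde T$. By Lemma 2, $P_1$ contains some $P_{(U)}$ with $|U|\le\kappa$. An element of $G$ that agrees on $U$ with an element of $H$ therefore lies in $G_1$. Lemma 1 gives:

$(*)$ On any $2\kappa$ points, every element of $H$ agrees with some element of $G_1$.

Consider any homomorphism $H\to\operatorname{Aut}(T)$ whose image contains $\operatorname{Inn}(T)$. It defines a chief factor of $H$ isomorphic to $T$, to which Lemma 2 applies. If $T$ is small, the image of an element is determined by its values on $\kappa$ points. Otherwise $T$ is alternating, and the image of each natural point is determined by the values on two points.

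Apply this to the conjugation map $\varphi:H\to\operatorname{Aut}(T)$. By $(*)$, either $\varphi(G_1)=\varphi(H)$, or $\varphi(G_1)$ is 6-transitive on the natural domain. In both cases $\varphi(G_1)\ge\operatorname{Inn}(T)$. The proper subgroup $(G_1\cap\widetilde T)/C$ is thus normal in $T$, so it is trivial.

We obtain a second homomorphism
$$\psi:H\longrightarrow H/\widetilde T\cong G_1/C\xrightarrow{\ \varphi\ }\operatorname{Aut}(T).$$
It agrees with $\varphi$ on $G_1$ and is trivial on $\widetilde T$. Its image contains $\operatorname{Inn}(T)$, so it too is determined on few points.

Take $t\in\widetilde T\setminus C$. If $T$ is small, then $(*)$ gives $g\in G_1$ with $\varphi(t)=\varphi(g)=\psi(g)=\psi(t)=1$, a contradiction. Otherwise, choose a natural point $\delta$ moved by $\varphi(t)$. Then $(*)$ gives $g\in G_1$ with $\varphi(t)\delta=\varphi(g)\delta=\psi(g)\delta=\psi(t)\delta=\delta$, again a contradiction. ∎

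## 5 Maximal Subgroups of Affine Type

The abelian case is where congruences are needed. Throughout this section, $P$ and its frame are as in Proposition 1.

**Proposition 2.** *Let $E=V\oplus\mathbb F_pe$ be an $\mathbb F_pP$-module in which $V$ is a submodule of degree at most $\kappa$ and $E/V$ is the trivial module. Then the function $g\mapsto ge-e$ has degree at most $3w\theta^3(40\lambda^2)^\gamma$.*

This completes the proof of Proposition 1. Indeed, if $V=N/C$ is abelian, it is an elementary abelian $p$-group with $p\le b$, and it acts regularly on $P/G$. So $P$ acts affinely on $V$, and $G$ is the stabilizer of $0$. Writing this action in homogeneous coordinates gives a module $E$ in which $G$ is the stabilizer of $e$. By Lemma 2, Proposition 2 applies. Some coordinate of $ge-e$ vanishes on $G$ but not on $P$, so $G$ is not $r$-dense.

We now prove Proposition 2, using the following notion.

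**Definition 3.** Let $H\le P$. An *$H$-splitting of degree $\ell$* consists of a $P$-module $W$ of degree at most $\ell-\kappa$, a nonzero $P$-fixed vector $\mathbf1\in W$, and an $H$-fixed vector
$$z\in e\otimes\mathbf1+V\otimes W.$$

Suppose that $z=e\otimes\mathbf1+v$ is a $P$-splitting of degree $\ell$. Then $(ge-e)\otimes\mathbf1=v-gv$, so $ge-e$ has degree at most $\ell$. It therefore suffices to construct a $P$-splitting.

If $H\le H'\le P$ and $p$ does not divide $|H':H|$, then averaging $z$ over the cosets turns an $H$-splitting into an $H'$-splitting of the same degree.

We will find a subgroup with short orbits, construct a splitting for it, and then return to $P$ in $\gamma$ steps.

### 5.1 A subgroup with short orbits

**Lemma 4.** *There are normal subgroups*
$$1\le R_0\le N_1\le R_1\le\dots\le N_\gamma\le R_\gamma=P$$
*of $P$ such that $R_0$ and all $R_i/N_i$ are small, and each $N_i/R_{i-1}$ is a direct product, possibly empty, of alternating groups of degree at least $D$.*

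*Proof.* For the group induced on one orbit, take the kernels on the partitions of the frame. At each wide step, insert the subgroup of those elements of the larger kernel that induce an element of the socle at every block.

The factor below an inserted subgroup is a subdirect product of normal subgroups of socles. By Scott's lemma it is a product of alternating groups of degree at least $D$. Every other factor embeds in a product of non-wide components or of groups $C_2\wr S_d$, and is small. Merge consecutive small factors, and pad the series to length $\gamma$.

For $P$, intersect the preimages of the corresponding terms over all orbits. Each factor embeds in the product of the corresponding factors for the orbits, and its projections are normal subgroups. Scott's lemma applies again. ∎

Let $\Delta_i$ be the disjoint union of the natural domains $\Delta^u$ of the simple factors of $N_i/R_{i-1}$, and let $m_u=|\Delta^u|$. Conjugation defines an action of $P$ on $\Delta_i$, in which $R_{i-1}$ acts trivially.

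An *enumeration* of $\Delta_i$ is a family $y$ of bijections $y_u:\{1,\dots,m_u\}\to\Delta^u$. A *near-enumeration* is obtained by forgetting the last two values of each $y_u$. The group $P$ acts on both kinds of object by $(gy)_{gu}=g\circ y_u$. The group $N_i/R_{i-1}$ acts regularly on the near-enumerations.

Fix a near-enumeration $x_i$ of each $\Delta_i$, and define
$$H_i=\{g\in P: gx_j=x_j\text{ for all }j>i\}.$$
Then $H_\gamma=P$ and $R_i\le H_i$, and $H_{i-1}$ is the stabilizer of $x_i$ in $H_i$.

**Lemma 5.** *If the component at $B$ is wide, then $H_0\cap P_B$ induces a group of order at most $\theta$ on the children of $B$. In particular, the orbits of $H_0$ have size at most $w\theta$.*

*Proof.* Intersect the series of Lemma 4 with $P_B$, which has index at most $b$ in $P$. The image $X_i$ of $N_i\cap P_B$ in $\prod_u\operatorname{Alt}(\Delta^u)$ has index at most $b$. So $X_i\cap\operatorname{Alt}(\Delta^u)$ has index at most $b$ in $\operatorname{Alt}(\Delta^u)$.

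By Fact 2, this intersection preserves a set $Z_u$ of size at most $\lambda$ and contains $\operatorname{Alt}(\Delta^u\setminus Z_u)$. The set $\Delta^u\setminus Z_u$ is its unique long orbit. Hence
$$L_i=\prod_u\operatorname{Alt}(\Delta^u\setminus Z_u)$$
is $P_B$-invariant. The quotient $X_i/L_i$ embeds in $\prod_u\operatorname{Sym}(Z_u)$ and is small.

The socle $A_m^d$ of the component is a chief factor of $P_B$ that is not small. By the Jordan–Hölder theorem, it is $P_B$-isomorphic to a product of factors of some $L_i$. Its natural domains are thereby identified, equivariantly, with $d$ of the sets $\Delta^u\setminus Z_u$.

An element of $H_0\cap P_B$ that preserves each of these $d$ sets fixes all but at most two points of each, because it fixes $x_i$. So the induced group has order at most $2^dd!\le\theta$. The last statement follows from the first condition of Definition 2. ∎

### 5.2 A splitting for this subgroup

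The next proof uses Kaloujnine's polynomial coordinates for $p$-groups of permutations [9], and a weight filtration in the manner of Jennings [8].

**Lemma 6.** *There is an $H_0$-splitting of degree $3w\theta^3$.*

*Proof.* By averaging, it suffices to treat a Sylow $p$-subgroup $Q$ of $H_0$. Its orbits have size at most $a=w\theta$.

*Weights.* Let $O$ be a $Q$-orbit. Intersect the partitions of the frame with $O$, and refine them to a chain of $Q$-invariant partitions in which each step divides every part into $p$ parts. This identifies $O$ with some $\mathbb F_p^h$, in such a way that $Q$ acts by maps
$$y_i\mapsto y_i+f_i(y_1,\dots,y_{i-1}).$$
Give $y_i$ the weight $p^{i-1}$. Filter the functions on $O$ by the weights of the monomials with all exponents less than $p$. The functions of weight less than $p^{i-1}$ are exactly the functions of $y_1,\dots,y_{i-1}$. All weights are less than $a$.

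Let $Q_j$ be the subgroup of those $q$ for which $q-1$ lowers weights by at least $j$ on every orbit. By the identity
$$(q-1)(ff')=((q-1)f)(qf')+f\,(q-1)f',\tag{1}$$
it suffices to check this on the functions $y_i$. We have $Q_1=Q$ and $Q_a=1$.

As a subquotient of copies of $\mathbb F_p[\Omega]^{\otimes\kappa}$, the module $V$ inherits a filtration with weights between $0$ and $\kappa a$. Give $e$ the weight $(\kappa+1)a$. For $q\in Q_j$, the element $q-1$ then lowers weights on $E$ by at least $j$.

*An affine space.* Let $X$ be the product, over all $O$ and $i$, of the $Q$-invariant affine spaces
$$\Bigl\{\xi=y_i+\sum_\alpha c_\alpha y^\alpha\Bigr\},$$
where $y^\alpha$ ranges over the reduced monomials in $y_1,\dots,y_{i-1}$. Give the coordinate $c_\alpha$ the weight $p^{i-1}-\operatorname{wt}(y^\alpha)\ge1$, and filter the functions on $X$ by weighted degree.

Let $q\in Q_j$. Expanding $q\xi-\xi$ shows that $q$ changes a coordinate of weight $u$ by an affine function of weight at most $u-j$. By (1), $q-1$ lowers the weights of all functions on $X$ by at least $j$.

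In particular, $q$ fixes the coordinates of weight less than $j$ and adds constants to those of weight $j$. These constants are the coefficients of weight $p^{i-1}-j$ in the functions $(q-1)y_i$. They all vanish exactly when $q\in Q_{j+1}$. So $Q_j/Q_{j+1}$ acts faithfully by translations on the coordinates of weight $j$.

Choose $q_1,\dots,q_t\in Q$, with weights $j_1\le\dots\le j_t$, such that the elements of weight $j$ form a basis of $Q_j/Q_{j+1}$. By duality, there are linear combinations $\zeta_i$ of the coordinates of weight $j_i$ such that
$$q_i\zeta_i=\zeta_i+1,\qquad q_i\zeta_{i'}=\zeta_{i'}\quad(i'<i).$$
Every element of $Q$ is uniquely of the form $q_1^{e_1}\cdots q_t^{e_t}$ with $0\le e_i<p$. Hence
$$\Sigma:=\sum_{q\in Q}q=(q_1-1)^{p-1}\cdots(q_t-1)^{p-1}.$$
Put $\tau=(-1)^t\prod_i\zeta_i^{p-1}$. We have $\sum_{c\in\mathbb F_p}(\zeta+c)^{p-1}=-1$. Applying the factors of $\Sigma$ from right to left therefore gives $\Sigma\tau=1$.

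The vector $\Sigma(e\otimes\tau)$ is $Q$-fixed, and it is congruent to $e\otimes1$ modulo $V\otimes\mathbb F_p^X$. By the analogue of (1) for tensor products, $\Sigma$ lowers total weight by at least $\sum_i(p-1)j_i$. This sum is at least the weight of $\tau$. So the vector has total weight at most $(\kappa+1)a$. It thus involves only polynomials of degree at most $(\kappa+1)a$ in the coordinates of $X$.

*From $X$ to $P$.* We construct a map $\chi:P\to X$ with $\chi(gq)=q^{-1}\chi(g)$ for all $q\in Q$, whose coordinates have degree at most $\theta$.

Consider a part $v$ in one of our chains of $Q$-invariant partitions, divided at the next step into $v_1,\dots,v_p$. A point of $X$ amounts to a choice of one $v_c$ for every such $v$, namely the one on which the relevant function $\xi$ vanishes. This correspondence is $Q$-equivariant. Each coordinate of $X$ is a sum of functions of single choices.

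There is a block $B\supseteq v$ of the frame such that each child of $B$ meets at most one of $v_1,\dots,v_p$. We take $B$ in the same partition of the frame for all $Q$-translates of $v$. Let $\mathcal S(v)$ be the set of children of $B$ that meet $v$. It lies in one orbit of $Q_B$.

Fix a linear order on the subsets of $\Omega$. Given $g\in P$, let $B'$ be the member of $\mathcal S(v)$ for which $gB'$ is least, and choose the $v_c$ that meets $B'$. This defines $\chi$, and $\chi(gq)=q^{-1}\chi(g)$.

If the component at $B$ is not wide, the choice is determined by the images of a base, and hence of at most $\kappa$ points. If it is wide, then $|\mathcal S(v)|\le\theta$ by Lemma 5. In both cases the choice depends on the images of at most $\theta$ points.

Let $W$ be the space of functions on $P$ of degree at most $(\kappa+1)a\theta$, with $P$ acting by right translation. As a module, it has degree at most $(\kappa+1)a\theta$. Pulling back $\Sigma(e\otimes\tau)$ along $\chi$ gives a $Q$-splitting with this $W$. Its degree is $\kappa+(\kappa+1)w\theta^2\le3w\theta^3$. ∎

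### 5.3 Restoring the alternating groups

Put $k=\lambda+3$. Let $A=\prod_u\operatorname{Alt}(\Delta^u)$ act on the disjoint union $\Delta$ of domains of size at least $k$. Let $J_T$ be the two-sided ideal of $\mathbb F_pA$ generated by all products
$$(a_1-1)\cdots(a_T-1),\qquad a_j\in\operatorname{Alt}(Y_j),\tag{2}$$
where $Y_1,\dots,Y_T$ are disjoint $k$-element sets, each contained in one domain.

**Lemma 7.** *For $T\ge1$, a function on $A\le\operatorname{Sym}(\Delta)$ whose linear extension vanishes on $J_T$ has degree at most $2k(T-1)$.*

The proof is in Appendix A.

**Lemma 8.** *If there is an $H_{i-1}$-splitting of degree $\ell$, then there is an $H_i$-splitting of degree $40\lambda^2\ell$.*

*Proof.* Let $(W,\mathbf1,z)$ be the given splitting. Put $M=V\otimes W$ and $E'=M+\mathbb F_pz$. These are $P$-modules, $M$ has degree at most $\ell$, and $E'/M$ is trivial. Let $A=N_i/R_{i-1}$ and $\Delta=\Delta_i$. The $R_{i-1}$-fixed vectors of $E'$ form an $A$-module that contains $z$.

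*Step 1: the function $a\mapsto az$ on $A$ has degree at most $L=2k(\lambda\ell+1)$.*

Let $T=\lambda\ell+2$, and consider a product (2). Let $K$ be the preimage in $N_i$ of $\prod_j\operatorname{Alt}(Y_j)$. Let $U_j\subseteq\Omega$ be the $K$-invariant set of points $\omega$ for which $K_\omega$ projects onto $\operatorname{Alt}(Y_j)$.

By Fact 3, $K_{(U_j)}$ projects onto $\operatorname{Alt}(Y_j)$. Its image in the product is normal, so it contains the $j$th factor. Hence $a_j$ has a lift $\tilde a_j\in K_{(U_j)}$.

The image of $K_\omega$ in the product has index at most $b$. So at most $\lambda$ of its projections are proper, and $\omega$ lies outside at most $\lambda$ of the sets $U_j$.

Every $\ell$-tuple of points is therefore contained in some $U_j$ with $j<T$, and so is its whole $K$-orbit. The element $\tilde a_j-1$ annihilates the span of this orbit. It follows that $\prod_{j<T}(\tilde a_j-1)$ annihilates $\mathbb F_p[\Omega^\ell]$, and hence $M$. The remaining factor $\tilde a_T-1$ maps $E'$ into $M$.

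Thus $J_T$ annihilates the $R_{i-1}$-fixed vectors of $E'$. Lemma 7 gives the claim.

*Step 2: an equivariant function on enumerations.*

Define $f(gx_i)=gz$ for $g\in H_i$. This is an $H_i$-equivariant function from near-enumerations to $z+M$. We construct a function $\hat f$ from enumerations to $z+M$ that has degree at most $5L$ in the variables $[y_u(j)=\delta]$. It will be equivariant under a subgroup $H\le H_i$ of index prime to $p$.

An *orientation* is a choice, for each domain, of one of the two $\operatorname{Alt}(\Delta^u)$-orbits of bijections $y_u$. Given an orientation, let $\hat x$ be the enumeration with that orientation which extends $x_i$. The correctly oriented enumerations are the $a\hat x$ with $a\in A$. By Step 1, $f$ has degree at most $L$ on them.

Suppose that $p=2$. Take $H=H_i$, and let $\hat f(y)$ be the value of $f$ at the near-enumeration of $y$. Fix any orientation. To orient $y$ correctly, we exchange the last two values of $y_u$ when $\hat x_u^{-1}y_u$ is odd. This parity is a count of inversions, and so has degree 2 over $\mathbb F_2$. Each variable of the corrected enumeration therefore has degree at most 3 in $y$. Hence $\hat f$ has degree at most $3L$.

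Suppose that $p$ is odd. The number of orientations is a power of 2, so some orientation has a stabilizer $H\le H_i$ of index prime to $p$. Use that orientation.

For each $m\ge10$, there is an element $\nu_m\in\mathbb F_pS_m$ that is supported on odd permutations and acts as the identity on tuples of length $h=\lfloor m/5\rfloor$. To construct it, take $2h+1$ disjoint transpositions $\tau_j$, and the idempotents $\prod_j(1\pm\tau_j)/2$, which sum to 1. Let $\beta_+$ and $\beta_-$ be the sums of those with a majority of plus signs and of minus signs. A product of $h+1$ factors $1-\tau_j$ annihilates all $h$-tuples, so $\beta_-$ does too. The sign automorphism exchanges $\beta_+$ and $\beta_-$. So $\nu_m=\beta_+-\beta_-$ has the required properties, and its coefficients sum to 1.

To define $\hat f(y)$, replace each wrongly oriented $y_u$ by the formal combination $y_u\circ\nu_{m_u}$, and apply $f$ multilinearly. This is $H$-equivariant and takes values in $z+M$.

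Consider a monomial of $f$ with $t_u$ variables from the domain $\Delta^u$. If $t_u\le m_u/5$, the replacement leaves this factor of the monomial unchanged. Otherwise the factor becomes some function of $y_u$, of degree at most $m_u<5t_u$. Hence $\hat f$ has degree at most $5L$.

*Step 3: the new splitting.*

Let $W'$ be the $P$-module of scalar functions of degree at most $5L$ on enumerations. A monomial is fixed by every element that fixes the natural points occurring in it. By Lemma 2(3), $W'$ therefore has degree at most $10L$.

The function $\hat f$ is an $H$-fixed vector of $E'\otimes W'$. It gives an $H$-splitting with module $W\otimes W'$, of degree
$$\ell+10L=\ell+20(\lambda+3)(\lambda\ell+1)\le40\lambda^2\ell,$$
since $\lambda\ge6$. Averaging gives an $H_i$-splitting. ∎

Lemma 6, followed by $\gamma$ applications of Lemma 8, gives a $P$-splitting of degree $3w\theta^3(40\lambda^2)^\gamma$. This proves Proposition 2, and with it Proposition 1 and both theorems.

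## 6 Lower Bounds

### 6.1 Optimality over fields

**Proposition 3.** *Let $n\ge4$ and $2\le b\le n$. There is an unsolvable puzzle on $n$ cells, with orbits of size at most $b$, that has the following property. Over any field, a polynomial that vanishes at all reachable arrangements but not at the goal has degree at least $\min(b,\sqrt n)/4$.*

*Proof.* Let $q=2h$ be the largest power of two that is at most $\min(b,\sqrt n)$. Take $q$ wheels of $q$ cells each, and leave any remaining cells fixed. A move turns one wheel a step forward and another a step backward. Initially, one wheel is turned by $h$ steps.

The reachable arrangements are the rotation vectors $z\in(\mathbb Z/q)^q$ with $\sum_iz_i=h$, and the goal is $0$. Each fluent depends on at most one coordinate of $z$. Let $f$ have degree less than $h$ and vanish at all reachable vectors. We show that $f(0)=0$.

In characteristic 2, restrict $f$ to $\{0,1\}^{q-1}\times\{0\}$. There it is a multilinear polynomial of degree less than $h$. Sum it over the vectors with exactly $h$ ones, all of which are reachable. A monomial of degree $i<h$ contributes its coefficient times $\binom{2h-1-i}{h-1}$. By Lucas' theorem, this binomial coefficient is odd exactly when $i=0$. So the sum equals $f(0)$, and $f(0)=0$.

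In any other characteristic, restrict $f$ to $\{0,h\}^q$. Write $\epsilon_i=1$ if $z_i=0$ and $\epsilon_i=-1$ otherwise. Then $f$ is multilinear in the $\epsilon_i$, of degree less than $h$. It vanishes whenever $\prod_i\epsilon_i=-1$, so $f=f\prod_i\epsilon_i$. After reduction by $\epsilon_i^2=1$, all monomials on the right have degree greater than $h$. So the restriction is zero. ∎

The moves of this puzzle displace $2q$ cells, so the dependence on $s$ in Theorem 2 must be at least linear. The restriction to fields matters: the same puzzle has an invariant of degree one modulo $q$.

### 6.2 Relation to embeddings

An embedding of a STRIPS instance $\Pi'$ in $\Pi$, as defined in [11], consists of an injection $\upsilon$ from the fluents $F'$ of $\Pi'$ to those of $\Pi$, together with a map on operators. We need two properties from [11, Section 6]. The defining conditions involve the initial state $I$ of $\Pi$ only through $I\cap\upsilon(F')$. An instance that embeds in a solvable instance is solvable.

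**Proposition 4.** *For every even $n\ge4$, there is an unsolvable puzzle on $n$ cells, with moves on four cells, that is refuted by an invariant of degree one over $\mathbb F_2$. Every unsolvable instance that embeds in its STRIPS encoding has at least $n/2$ fluents.*

*Proof.* Divide the cells into $n/2$ pairs. To flip a pair is to exchange its two pieces. A move flips two pairs, and initially one pair is flipped. The reachable arrangements are those with an odd number of flipped pairs. This is a linear condition modulo 2.

Suppose that $\Pi'$ embeds and has fewer than $n/2$ fluents. Then for some pair, $\upsilon(F')$ contains no fluent $\mathsf{at}(i,c)$ with $c$ in that pair. Flip this pair in the initial state. The new instance is solvable, and the same maps embed $\Pi'$ in it. Hence $\Pi'$ is solvable. ∎

## 7 Related Work

The closest work in planning is that of Christen, Eriksson, Pommerening and Helmert [3]. They introduced separating functions, studied potential functions over rings for this purpose, and synthesized such functions for several puzzles, including sliding tiles. Our polynomials are potential functions, and their degree is what is usually called the dimension. There is one difference in the requirements. We do not ask each polynomial to be unchanged by transitions between unreachable states. It is their joint zero set that is inductive, in the sense used for unsolvability certificates by Eriksson, Röger and Helmert [5]. Our contribution is a degree bound that holds for every permutation puzzle.

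Explanations by a smaller unsolvable model include the abstractions of Sreedharan et al. [15] and the embeddings of Lequen, Cooper and Maris [11]. Corollary 1 and Proposition 4 compare the two kinds of explanation on the same class of instances. A refuting invariant of size quasipolynomial in $|\Pi|$ always exists. By contrast, every unsolvable embedded instance may have exponentially many states.

In permutation group theory, the classical way to describe a group by its action on $r$-tuples is Wielandt's $r$-closure [16], the largest group with the same orbits on $r$-tuples. It recovers $A_n$ only when $r\ge n-1$. By Lemma 1, our group $G^{[r]}$ is contained in the $r$-closure. Theorem 1 says that replacing orbits by linear spans modulo primes lowers the worst case to $n^{1/2+o(1)}$. We are not aware of an earlier sublinear bound that holds for all permutation groups.

Several ingredients are borrowed. Besides Facts 1–4 and the methods of Kaloujnine and Jennings, we use the standard averaging argument that reduces a splitting problem to a Sylow subgroup. The first part of Appendix A reproves a known description of the annihilator of tuples under the symmetric group; see Bowman, Doty and Martin [2], to whom the use of increasing subsequences in this setting should also be credited. The characteristic-two computation in Proposition 3 is a special case of a lemma of Hegedűs [7].

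## 8 Conclusion

We have shown that congruences modulo primes give a complete account of reachability in permutation puzzles with distinguishable pieces. The worst-case degree is $\min(b,\sqrt n)^{1+o(1)}$, and the degree is at most polylogarithmic in the size of the direct STRIPS encoding.

We leave two questions open. The first is the degree needed when composite moduli are allowed. Our upper bounds still apply, but our lower bound does not, and we cannot exclude a much smaller bound. The second concerns puzzles with identical pieces. After labelling the pieces, our invariants still describe the reachable set exactly. However, the goal then becomes a set of arrangements, and we do not bound the cost of showing that each of them violates some invariant.

## Appendix A: Polynomials on Alternating Groups

**Lemma 7.** *For $T\ge1$, a function on $A\le\operatorname{Sym}(\Delta)$ whose linear extension vanishes on $J_T$ has degree at most $2k(T-1)$.*

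*Proof.* We treat the symmetric group first, then one alternating group, and then products.

*The annihilator of tuples.* For a partition $\pi$ of $\{1,\dots,m\}$, let $S_\pi$ be its Young subgroup, and put $\eta_\pi=\sum_{g\in S_\pi}\operatorname{sgn}(g)g$. We claim that $I_L(S_m)$ is spanned by the elements $g\eta_\pi$ for which $\pi$ has fewer than $m-L$ parts.

These elements lie in $I_L(S_m)$. Given an $L$-tuple, two points outside it share a part of $\pi$, so $\eta_\pi$ annihilates the tuple.

Conversely, let $0\ne\mu\in I_L(S_m)$, and let $g$ be the lexicographically largest permutation in its support. Suppose that $g$ has an increasing subsequence of length $m-L$, and let $U$ be the set of the other $L$ positions. Then $g$ is the least permutation with its restriction to $U$. So the function $x\mapsto[x|_U=g|_U]$ is nonzero on $\mu$, which is impossible.

Hence the positions of $g$ can be partitioned into fewer than $m-L$ decreasing subsequences. For this partition $\pi$, the permutation $g$ is the largest element of $gS_\pi$. Subtracting a multiple of $g\eta_\pi$ from $\mu$ lowers its leading term. The claim follows by induction.

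Take $L=6T$. A part of size $c$ contains at least $(c-1)/2$ disjoint transpositions, so each of these groups $S_\pi$ contains $3T$ disjoint transpositions. Therefore $I_{6T}(S_m)$ is contained in the left ideal generated by the products
$$(1-\tau_1)\cdots(1-\tau_{3T})\tag{3}$$
over disjoint transpositions $\tau_j$.

*One domain.* Let $A=A_m$. If $T=1$, then $J_T$ is the augmentation ideal and the function is constant. For $T\ge2$ we prove the bound $kT$, which is at most $2k(T-1)$. It is trivial if $m\le kT$. Otherwise, since $k\ge9$, it suffices to show that $I_{6T}(A_m)\subseteq J_T$.

Let $\widetilde J=J_T\,\mathbb F_pS_m$. As $J_T$ is invariant under conjugation by $S_m$, this is a two-sided ideal. It is invariant under the sign automorphism $g\mapsto\operatorname{sgn}(g)g$, and $\widetilde J\cap\mathbb F_pA_m=J_T$.

For disjoint transpositions $\tau$ and $\tau'$, we have
$$(1-\tau)(1+\tau')=(1+\tau')(1-\tau\tau').$$
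Since $m>kT$, any $T$ disjoint sets of four points extend to disjoint sets of $k$ points. So whenever $\tau_1,\tau_1',\dots,\tau_T,\tau_T'$ are disjoint transpositions,
$$\prod_{j=1}^T(1-\tau_j)(1+\tau_j')\in\widetilde J.\tag{4}$$

Let $\mu\in I_{6T}(A_m)$. If $p=2$, every product (3) is a multiple of a product (4). So $\mu\in\widetilde J$.

If $p$ is odd, fix $2T-1$ disjoint transpositions $\tau'_j$. Let $\varepsilon$ be one of the idempotents $\prod_j(1\pm\tau'_j)/2$. Suppose that it has at least $T$ plus signs, and choose $T$ of the corresponding transpositions. They meet at most $2T$ of the transpositions in any product (3). That product times $\varepsilon$ therefore has a factor of the form (4). Hence $\mu\varepsilon\in\widetilde J$.

Otherwise $\varepsilon$ has at least $T$ minus signs. The sign automorphism fixes $\mu$ and reduces this case to the previous one. Summing over all $\varepsilon$ gives $\mu\in\widetilde J$.

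In both cases $\mu\in\widetilde J\cap\mathbb F_pA_m=J_T$.

*Several domains.* For each $u$, choose a basis of $\mathbb F_p\operatorname{Alt}(\Delta^u)$ adapted to its chain of ideals $J_0\supseteq J_1\supseteq\cdots$, where $J_0$ is the whole algebra. The *height* of a basis element is the largest $t$ such that it lies in $J_t$. The function dual to an element of height $t$ vanishes on $J_{t+1}$. By the case of one domain, it has degree at most $2kt$.

A tensor product of basis elements with total height at least $T$ lies in the ideal $J_T$ of $\mathbb F_pA$. A function that vanishes on $J_T$ is therefore a combination of products of dual functions with total height at most $T-1$. Each such product has degree at most $2k(T-1)$. ∎
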